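\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\MIb}{\widehat{MI}_{box}}

\begin{document}
\begin{frontmatter}

\title{\texttt{boxMI}: fast rank-based estimation of mutual information, with the minimax exponent for mixed smoothness in an unknown marginal scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mutual information ($MI$) is unchanged by monotone transformations of the coordinates, but the usual smoothness conditions for estimating it are not. Copula-based estimators therefore fix a marginal scale, such as the uniform or the probit scale. We study what is possible when no scale is fixed. In a fixed dimension $d$, we assume that the margins are continuous and that, in some unknown monotone scale, the density has mixed H\"older smoothness $\alpha\le 1$ relative to its own size, with a local roughness factor whose $r$th moment is bounded. The density may vanish or be unbounded. We prove that the minimax root mean squared error from $n$ observations is $n^{-\min\{1/2,\,2\alpha,\,r/(r+d)\}+o(1)}$. A single rank statistic, \texttt{boxMI}, attains this exponent for all $\alpha$ and $r$. It has no user-chosen parameter and runs in $O(n\ln^d n)$ time. If $\alpha>1/4$ and $r>d$, it is asymptotically efficient; this covers the Gaussian, Student, Clayton and Gumbel copulas in every dimension. For $\alpha<1/4$, the exponent $2\alpha$ falls short of the classical exponent $4\alpha/(4\alpha+1)$, so that unknown margins can cost a power of $n$.
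\end{abstract}

\end{frontmatter}

\section{Introduction}

A measure of dependence should not change when a variable is recorded on another scale. Mutual information ($MI$) has this property, and it vanishes only under independence. For continuous data it is commonly estimated by partitioning the sample space \cite{DV}, by nearest neighbors \cite{KSG}, or by inserting density estimates into its definition \cite{Kand,ZXT}.

The sharpest available theory concerns entropy and related integral functionals. For a density on a $d$-dimensional cube that is bounded away from zero and has H\"older smoothness $s$, efficient estimation is possible when $s>d/4$ \cite{Laurent}. For $s<d/4$ the error is at least of order $n^{-4s/(4s+d)}$ \cite{BM}, and in one dimension this rate is attained \cite{KP}. For densities that approach zero, Berrett, Samworth and Yuan \cite{BSY} proved that weighted nearest neighbor estimators are efficient under a relative smoothness condition of order $s>d/2$ and a moment of order greater than $d$. Divergences are treated in \cite{BS,HM}. In all these results smoothness refers to the scale in which the data are recorded, and a monotone transformation can destroy it while leaving $MI$ unchanged.

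Ranks remove the dependence on the recorded scale, and have been used to estimate R\'enyi information \cite{PPS}. However, the standard copula densities are unbounded, so the uniform scale is often a poor one for smoothing. The \texttt{fastMI} method of Purkayastha and Song \cite{PS} passes to the probit scale, following \cite{GCP}, and applies a Fourier density estimator there. Its purpose is to estimate $MI$ quickly, without tuning, and regardless of the margins. The guarantee stated in \cite{PS} is convergence in probability, without a rate, for copula densities bounded away from zero and infinity. This leaves a basic question. The uniform and probit scales are two choices among infinitely many. How well can $MI$ be estimated if we know only that \emph{some} monotone scale makes the density smooth?

We answer this question for the classes $\cP(\alpha,r,K)$ of Definition \ref{def:class}. Their members have continuous margins and relative mixed H\"older smoothness $\alpha\in(0,1]$ in an unknown scale, with a local roughness factor whose $r$th moment is at most $K$. For fixed $d$ and $K\ge2$, the minimax root mean squared error is
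\[
n^{-\min\{1/2,\ 2\alpha,\ r/(r+d)\}+o(1)} .
\]
One rank statistic, called \texttt{boxMI}, attains this exponent on every class in $O(n\ln^d n)$ operations, without estimating the scale. For $\alpha>1/4$ and $r>d$ it is asymptotically efficient. The threshold $1/4$ does not depend on the dimension, and ordinary relative smoothness $s>d/4$ in any monotone scale is enough to meet it. Below the threshold the situation changes. No estimator, whether or not it uses ranks, can improve on the exponent $2\alpha$. This lower bound holds on a family for which known margins would give the larger exponent $4\alpha/(4\alpha+1)$.

Several ingredients come from earlier work. Summing mixed differences over anisotropic grids is the sparse grid principle \cite{Smolyak,GSZ}. The means of our mixed differences are interaction informations in the sense of \cite{McGill}. Dyadic boxes in rank space are used for testing independence in \cite{Zhang,GM}, and the replacement of logarithms of counts by harmonic numbers goes back to \cite{Grass}. Our lower bounds use moment matching \cite{LNS,WY} and a reduction to ranks by Ramsey's theorem, as in \cite{DKN}. An exponent analogous to $2\alpha$ occurs in variance estimation on a fixed design \cite{WBCL}. The main new steps are a second-order bound on the information carried by boxes of small probability, which holds in all monotone scales at once (Lemma \ref{lem:key}), and a construction of copulas with different $MI$ that ranks cannot distinguish.

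Section \ref{sec:methods} introduces the smoothness classes and gives examples. Section \ref{sec:est} constructs the estimator. The theorems are stated in Section \ref{sec:theory}, and Section \ref{sec:concl} discusses their scope. All proofs are collected in Section \ref{sec:tech}.

\section{Methods}\label{sec:methods}

Let $X\in\R^p$ and $Y\in\R^q$, where $p,q\ge1$ are fixed, and put $d=p+q$ and $[d]=\{1,\dots,d\}$. We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)$. The law of $Z$ is $P$, and its univariate margins $P_1,\dots,P_d$ are always assumed to have no atoms. A \emph{box} is a product of $d$ intervals, and $\|\cdot\|_a$ denotes the $L^a$ norm of a random variable.

\subsection{Mutual information and the oracle estimator}

If $P$ has a density with respect to a product of measures on the coordinates, then $P\ll P_X\otimes P_Y$. We write
\[
\iota=\ln\frac{dP}{d(P_X\otimes P_Y)},\qquad MI(P)=\E\,\iota(Z),\qquad \sigma^2(P)=\operatorname{Var}\iota(Z),\qquad MI_{oracle}=\frac1n\sum_{i=1}^n\iota(Z_i).
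\]
The oracle estimator requires the true copula and serves as our benchmark.

\subsection{Smoothness in an unknown marginal scale}

For $x,y\in\R^d$ and $U\subseteq[d]$, let $x^U$ be obtained from $x$ by replacing $x_j$ with $y_j$ for all $j\in U$. The mixed difference of a function $f$ in the directions $T\subseteq[d]$ is
\[
\Delta_Tf(x,y)=\sum_{U\subseteq T}(-1)^{|U|}f(x^U).
\]

\begin{definition}\label{def:class}
Let $0<\alpha\le1$, $r>0$ and $K\ge2$. A law $P$ with continuous margins belongs to $\cP(\alpha,r,K)$ if there are a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_d$, a density $f=dP/d\mu$, nondecreasing functions $\psi_j:\R\to[0,1]$, and a measurable function $M\ge1$ with $\E M(Z)^r\le K$, such that
\begin{equation}\label{eq:class}
|\Delta_Tf(x,y)|\le\sum_{U\subseteq T}f(x^U)\prod_{j\in T}\min\bigl\{1,\ M(x^U)\,|\psi_j(x_j)-\psi_j(y_j)|\bigr\}^{\alpha}
\end{equation}
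for every nonempty $T\subseteq[d]$ and $\mu\otimes\mu$-almost every $(x,y)$.
\end{definition}

The functions $\psi_j$ are the unknown scales, and they may have jumps or flat pieces. The function $M$ measures local roughness, in the manner of the pointwise definition of Sobolev spaces in \cite{Haj}. Taking $\mu_j=P_j$ turns Equation \ref{eq:class} into a condition on the copula density, but other choices are allowed. None of $\mu,\psi_j,M,\alpha,r,K$ is known to the statistician.

The class grows as $\alpha$ decreases. It is invariant under strictly monotone maps of the coordinates: push $\mu$ forward, compose $f$, $M$ and $\psi_j$ with the generalized inverse, and replace $\psi_j$ by $1-\psi_j$ for a decreasing map.

In the next result, the H\"older norm of order $s$ bounds the partial derivatives of order up to $a=\lceil s\rceil-1$, together with the $(s-a)$-H\"older constants of those of order $a$.

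\begin{proposition}\label{prop:ex}
(a) Let $0<s\le d$. Suppose that, after some strictly monotone transformation of each coordinate, $Z$ has a Lebesgue density $f_0$ on a product $\mathcal Z$ of open intervals. Suppose that a measurable function $\Gamma\ge1$ satisfies $\E\{\Gamma(Z)(1+|Z|)\}^{r_0}\le K_0$ and that, whenever $f_0(z)>0$, the function
\[
u\mapsto f_0\{z+u/\Gamma(z)\}/f_0(z),\qquad u\in[-1,1]^d,\quad z+u/\Gamma(z)\in\mathcal Z,
\]
has H\"older norm of order $s$ at most $K_0$. Then $P\in\cP(s/d,r,K)$ for each $0<r<r_0$, with $K$ depending only on $d,s,r,r_0,K_0$.

(b) Suppose that the copula of $P$ is Gaussian or Student with a nonsingular correlation matrix, Clayton with a positive parameter, or Gumbel. Then for every $r$ there is a $K$ with $P\in\cP(1,r,K)$.

(c) Suppose that $P$ is a mixture of product densities on $[0,1]^d$ whose factors have $\alpha$-H\"older logarithms, with a common H\"older constant. Then for every $r$ there is a $K$ with $P\in\cP(\alpha,r,K)$.
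\end{proposition}

The densities in (c) need not have a single derivative, however large $d$ is.

\section{Estimation by inclusion--exclusion over rank boxes}\label{sec:est}

\subsection{Formulation}

A \emph{dyadic system} assigns to each coordinate a nested sequence of partitions of $\R$. Level $0$ consists of $\R$ itself, and each interval of level $i$ splits into two intervals of level $i+1$. For $l\in\{0,1,2,\dots\}^d$, a \emph{box of level $l$} is a product of intervals of levels $l_1,\dots,l_d$. Let $B_l(z)$ be the one containing $z$.

Write $|l|=\max_jl_j$ and $S(l)=\{j:l_j>0\}$, and let $e_T$ be the indicator vector of $T$. The \emph{parent} of $B_l(z)$ is $B_{l-e_{S(l)}}(z)$. The $2^{|S(l)|}$ boxes of level $l$ with a given parent are its \emph{children}, and are \emph{siblings} of one another. Define
\[
D_l(z)=\sum_{T\subseteq S(l)}(-1)^{|T|}\ln P\{B_{l-e_T}(z)\}.
\]
Telescoping in each coordinate gives $\sum_{l\le l'}D_l(z)=\ln P\{B_{l'}(z)\}$. Let $\cC$ be the set of levels $l$ for which $S(l)$ contains both a coordinate of $X$ and a coordinate of $Y$. If $B_{(i,\dots,i)}(z)=B_X\times B_Y$, then
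\begin{equation}\label{eq:tele}
\sum_{l\in\cC,\ |l|\le i}D_l(z)=\ln\frac{P(B_X\times B_Y)}{P_X(B_X)P_Y(B_Y)} .
\end{equation}
As the partitions become fine, this expands $\iota$ in a series. We estimate the terms whose boxes contain enough data and omit the others.

\subsection{\texttt{boxMI}: a fast rank-based estimator of MI}

Put
\[
m=\lceil n/\ln n\rceil,\qquad N=n-m,\qquad k=e^{\sqrt{\ln n}},\qquad L=\lfloor\log_2(m/k)\rfloor,
\]
and let $H(w)=\sum_{i=1}^w1/i$, with $H(0)=0$. The last $m$ observations form the \emph{pilot} sample.

\begin{enumerate}
\item For each coordinate and each $i\le L$, form the intervals of level $i$ by cutting $\R$ at the pilot order statistics of ranks $\lfloor am2^{-i}\rfloor$, $1\le a<2^i$. Intervals are closed on the right.
\item For each $l\in\cC$ with $|l|\le L$ and each parent, order the children by their pilot counts $m_1\ge m_2\ge\cdots$. Going down this list, \emph{keep} the $t$th child as long as $m_t\ge2^{1-t}k$. \emph{Discard} the first child that fails this test and all later ones. Let $G_l$ be the union of the kept boxes of level $l$.
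\item For $i\le N$, let $N_{i,l}$ be the number of indices $i'\le N$, $i'\ne i$, with $Z_{i'}\in B_l(Z_i)$. Compute
\[
\hat\iota_i=\sum_{l\in\cC,\ |l|\le L}\one_{G_l}(Z_i)\sum_{T\subseteq S(l)}(-1)^{|T|}H(N_{i,l-e_T}),
\]
and return
\begin{equation}\label{eq:est}
\MIb=\frac1N\sum_{i=1}^N\hat\iota_i,\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N(\hat\iota_i-\MIb)^2 .
\end{equation}
\end{enumerate}

\emph{Remark 1:} The estimator depends on the data only through the coordinatewise ranks, and $m,k,L$ depend only on $n$. There are $O(\ln^dn)$ levels. After one initial sort, the occupied boxes of each level and their counts are found by radix sorting in $O(n)$ steps. The total cost is therefore $O(n\ln^dn)$.

\emph{Remark 2:} The decreasing thresholds in step 2 create a gap between the counts of kept and discarded siblings. Siblings of nearly equal probability thus stay together, and their first-order contributions to the bias cancel.

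\section{Theoretical guarantees}\label{sec:theory}

Throughout, $0<\alpha\le1$, $r>0$, $K\ge2$, and
\[
\theta=\min\{2\alpha,\ r/(r+d)\}.
\]

\subsection{Large sample properties}

The first theorem compares \texttt{boxMI} with the oracle.

\begin{theorem}\label{thm:upper}
There are constants $C$ and $n_0$, depending only on $d,\alpha,r,K$, such that every $P\in\cP(\alpha,r,K)$ satisfies $\|\iota(Z)\|_3\le C$ and, for $n\ge n_0$,
\[
\bigl\|\MIb-MI_{oracle}\bigr\|_2\le C\Bigl\{(n\ln n)^{-1/2}+n^{-\theta}e^{\sqrt{\ln n}}\Bigr\}.
\]
\end{theorem}

The proof is given in Section \ref{sec:pf1}. The next theorem, proved in Section \ref{sec:pf2}, shows that the resulting exponent is optimal.

\begin{theorem}\label{thm:lower}
Let $\mathcal R_n=\inf_{\widetilde{MI}}\sup_{P\in\cP(\alpha,r,K)}\|\widetilde{MI}-MI(P)\|_2$, where the infimum is over all measurable functions of $Z_1,\dots,Z_n$. For every $\epsilon>0$ there is a $c>0$ such that $\mathcal R_n\ge c\max\{n^{-1/2},n^{-\theta-\epsilon}\}$ for all large $n$. Consequently
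\[
\mathcal R_n=n^{-\min\{1/2,\ 2\alpha,\ r/(r+d)\}+o(1)},
\]
and $\MIb$ attains this exponent simultaneously for all $\alpha$, $r$ and $K$.
\end{theorem}

\emph{Remark 3:} The term $2\alpha$ is forced by the copula densities $1+w(u_1)\operatorname{sgn}(u_d-1/2)$, where $w$ is $\alpha$-H\"older, has mean zero, vanishes at $0$ and $1$, and is bounded by $1/2$. If the margins were known, we could observe the uniform scores $U_1,\dots,U_d$. Then $MI$ would be minus the entropy of $(U_1+\one\{U_d>1/2\})/2$, whose density is univariate, $\alpha$-H\"older and bounded below. For $\alpha<1/4$ this entropy is estimable at the faster rate $n^{-4\alpha/(4\alpha+1)}$ \cite{BM,KP}. On this family, one unknown margin therefore costs a power of $n$.

\subsection{Efficiency and confidence intervals}

\begin{theorem}\label{thm:ci}
Let $\alpha>1/4$ and $r>d$. Uniformly over $P\in\cP(\alpha,r,K)$, we have
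\[
n\E\{\MIb-MI(P)\}^2-\sigma^2(P)\to0,
\]
and $\hat\sigma-\sigma(P)\to0$ in probability. For each $\sigma_0>0$, uniformly over $t\in\R$ and over those $P\in\cP(\alpha,r,K)$ with $\sigma(P)\ge\sigma_0$,
\[
\Pr\bigl[\sqrt n\,\{\MIb-MI(P)\}\le t\hat\sigma\bigr]\to\Phi(t),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

The proof is given in Section \ref{sec:pf1}. When $\sigma(P)>0$, the interval $\MIb\pm\Phi^{-1}(1-\gamma/2)\hat\sigma/\sqrt n$ thus has asymptotic coverage $1-\gamma$. By Proposition \ref{prop:ex}, Theorem \ref{thm:ci} applies to all the copula families used in the simulations of \cite{PS}.

\emph{Remark 4:} The variance $\sigma^2(P)$ is the efficiency bound. Let $g$ be a step function on a finite grid with $\E g(Z)=0$. For small $t$, the law $(1+tg)P$ belongs to $\cP(\alpha,r,K')$ for some $K'$, as one sees by adding jumps to the $\psi_j$ at the grid lines, rescaling them, and multiplying $M$ by a constant. Such scores $g$ are dense among the centered functions in $L^2(P)$, and the derivative of $MI$ at $t=0$ is $\E\{g(Z)\iota(Z)\}$. Hence $\iota-MI(P)$ is the efficient influence function in the model $\bigcup_{K'}\cP(\alpha,r,K')$ \cite[Chapter 25]{vdV}.

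\section{Concluding Remarks}\label{sec:concl}

For $\alpha>1/4$ and $r>d$, no marginal transformation has to be chosen in order to estimate $MI$: counting ranks in boxes of all shapes is as accurate, to first order, as the oracle. The reason is that the oscillations of $\psi_j$ over the intervals of any partition add up to at most one, and our bounds use no other property of the scale.

The proof of Theorem \ref{thm:upper} treats each level with $|S(l)|\ge2$ separately. Replacing $\cC$ by the set of all such levels therefore gives the same bound for the total correlation of $d$ variables.

The results are asymptotic in $n$. Their constants grow quickly with $d$, and we have not studied finite-sample performance. When $\theta\le1/2$ we determine the minimax risk only up to a factor $n^{o(1)}$. The exponent $2\alpha$ is optimal for the mixed classes, and may be improvable on their isotropic subclasses. Finally, $\sigma(P)=0$ under independence, so Theorem \ref{thm:ci} does not calibrate a test of independence.

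\section{Technical details}\label{sec:tech}

In Sections \ref{sec:aux}--\ref{sec:pf1}, the positive constants $c$ and $C$ depend only on $d,\alpha,r,K$, and $n$ is large. There we assume that
\begin{equation}\label{eq:wlog}
\alpha d\le r .
\end{equation}
This loses nothing, since lowering a larger $\alpha$ to $r/d$ enlarges the class and leaves $\theta$ unchanged.

We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}: if $F$ is a square-integrable function of independent variables and $F_i$ does not depend on the $i$th of them, then $\operatorname{Var}F\le\sum_i\E(F-F_i)^2$.

\subsection{Three auxiliary lemmas}\label{sec:aux}

Put $\kappa=k/m$. Call a dyadic system \emph{balanced} if every interval of level $i$ in coordinate $j$ has $P_j$-probability between $0.98\cdot2^{-i}$ and $1.02\cdot2^{-i}$. For the analysis only, extend the pilot partitions beyond level $L$ by splitting each interval into two parts of equal $P_j$-probability. All boxes with $|l|>L$ count as discarded.

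\begin{lemma}\label{lem:pilot}
There is an event $\Omega$, determined by the pilot and satisfying $\Pr(\Omega^c)\le n^{-3}$, on which the following statements hold.
\begin{enumerate}
\item[(i)] The dyadic system is balanced.
\item[(ii)] Kept boxes have probability at least $c\kappa$. Discarded boxes of level $l$ have probability at most $\eta_l=\min\{2\kappa,2^{1-|l|}\}$.
\item[(iii)] If $R$ is kept and its sibling $R'$ is discarded, then $P(R)\ge1.9P(R')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat P$ be the empirical law of the pilot. For a fixed box $B$ and $0<\epsilon<1$, Bernstein's inequality gives
\[
\Pr\bigl[|\hat P(B)-P(B)|>\epsilon\{P(B)+\kappa\}\bigr]\le2e^{-\epsilon^2k/3}.
\]
Apply this to the at most $(m+1)^{2d}$ boxes whose endpoints are marginal quantiles of orders $0,1/m,\dots,1$, the extreme ones being $\pm\infty$. Every box lies between two of these, possibly empty, whose probabilities differ by at most $4d/m=o(\kappa)$. Take $\epsilon$ small in terms of $d$, and note that $k/\ln n\to\infty$. With probability at least $1-n^{-3}$, all boxes then satisfy
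\[
|\hat P(B)-P(B)|\le0.01\max\{\hat P(B),\,2^{-2^d}\kappa\}.
\]
Let $\Omega$ be this event. An interval of level $i\le L$ contains $m2^{-i}\ge k$ pilot points, up to an error of one. This gives (i).

Suppose that a parent has exactly $t$ kept children. Each of them has probability at least $0.99\cdot2^{1-t}\kappa$, and each discarded child has probability at most $1.01\cdot2^{-t}\kappa$. Together with (i) and $2^{-L}<2\kappa$, this proves (ii) and (iii).
\end{proof}

\begin{lemma}\label{lem:bin}
Let $W\sim\operatorname{Bin}(N-1,u)$ with $Nu\ge1$. Given $W$, let $W_0\sim\operatorname{Bin}(W,v)$. With the convention $0/0=0$,
\begin{gather*}
|\E H(W)-H(N-1)-\ln u|\le e^{-Nu},\\
\E\{H(W)-H(N-1)-\ln u\}^2\le\frac3{Nu},\qquad \E\Bigl(\frac{W_0}W-v\Bigr)^2\le\frac1{Nu}.
\end{gather*}
\end{lemma}

\begin{proof}
The identity $H(w)=\int_0^1\{1-(1-t)^w\}t^{-1}dt$ yields
\[
\E H(W)=\int_0^u\frac{1-(1-t)^{N-1}}t\,dt=H(N-1)+\ln u+\int_u^1\frac{(1-t)^{N-1}}t\,dt .
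\]
The last integral is at most $(1-u)^N/(Nu)\le e^{-Nu}$. For $W'\sim\operatorname{Bin}(N-2,u)$, the Efron--Stein inequality gives
\[
\operatorname{Var}H(W)\le(N-1)u\,\E\frac1{(W'+1)^2}\le2(N-1)u\,\E\frac1{(W'+1)(W'+2)}\le\frac2{Nu}.
\]
The second bound follows. The third follows from $\E\{(W_0/W-v)^2\mid W\}\le1/(W+1)$ and $\E(W+1)^{-1}\le1/(Nu)$.
\end{proof}

Let $A$ be a nonempty subset of $[d]$, and let $\pi=\bigotimes_{j\in A}\pi_j$ be a probability measure on $\{0,1\}^A$. Let $\mathsf E_T$ integrate out the coordinates in $T$. A function $h$ on this cube has the Hoeffding decomposition
\[
h=\sum_{U\subseteq A}h_U,\qquad h_U=\prod_{j\in U}(1-\mathsf E_{\{j\}})\,\mathsf E_{A\setminus U}h .
\]
Write $\tau^U$ for $\tau$ with the coordinates in $U$ flipped, and put $\Delta_Th(\tau)=\sum_{U\subseteq T}(-1)^{|U|}h(\tau^U)$. Since $(1-\mathsf E_{\{j\}})h(\tau)=\pi_j(1-\tau_j)\Delta_{\{j\}}h(\tau)$, we have $|h_U|\le\max_\tau|\Delta_Uh(\tau)|$.

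\begin{lemma}\label{lem:cube}
Suppose that $g$ and $h$ have mean one, and that $|g_U|,|h_U|\le\prod_{j\in U}\{t_j/(100d)\}$ for all nonempty $U\subseteq A$, where $0\le t_j\le1$. Then $|h-1|\le0.02$, and $\Lambda(h)=\sum_{T\subseteq A}(-1)^{|T|}\ln\mathsf E_Th$ satisfies
\[
|\Lambda(h)|\le\prod_{j\in A}t_j,\qquad|\mathsf E_A\{g\Lambda(h)\}|\le\prod_{j\in A}t_j^2 .
\]
\end{lemma}

\begin{proof}
We have $|h-1|\le\rho$, where $\rho=\sum_{U\ne\emptyset}(100d)^{-|U|}\le e^{0.01}-1<0.02$. Expand the logarithm of $\mathsf E_Th=1+\sum_{\emptyset\ne U\subseteq A\setminus T}h_U$ in its absolutely convergent power series. The alternating sum over $T$ removes every product whose index sets do not cover $A$. Thus
\[
\Lambda(h)=\sum_{s\ge1}\frac{(-1)^{s-1}}s\sum_{\substack{U_1,\dots,U_s\ne\emptyset\\U_1\cup\dots\cup U_s=A}}h_{U_1}\cdots h_{U_s},
\]
and so $|\Lambda(h)|\le(\sum_{s\ge1}\rho^s)\prod_jt_j\le\prod_jt_j$.

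Now multiply by $g=\sum_{U_0}g_{U_0}$. The product $g_{U_0}h_{U_1}\cdots h_{U_s}$ has mean zero if some $j$ lies in exactly one of $U_0,\dots,U_s$. In each remaining term, every $j\in A$ occurs at least twice. These terms contribute at most $(1+\rho)(\sum_{s\ge1}\rho^s)\prod_jt_j^2\le\prod_jt_j^2$.
\end{proof}

\subsection{The information carried by discarded boxes}

\begin{lemma}\label{lem:key}
Let $P\in\cP(\alpha,r,K)$ and assume Equation \ref{eq:wlog}. Fix a balanced dyadic system, a level $l$ with $|S(l)|\ge2$, and $\eta\in(0,1]$. Let $E$ be a union of boxes of level $l$, each of probability at most $\eta$. Suppose that $P(R)\ge1.9P(R')$ whenever $R\not\subseteq E$ and $R'\subseteq E$ are siblings. Put
\[
W_l(z)=\sum_{T\subseteq S(l)}(-1)^{|T|}P\{E\mid B_{l-e_T}(z)\}.
\]
Then $\|D_l\|_6\le C$, and
\begin{align}
|\E(D_l\one_E)|+\E(D_l^2\one_E)&\le C\eta^\theta\ln^2(e/\eta),\label{eq:keyD}\\
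\E W_l^2&\le C\eta^{\alpha/(\alpha+d)}.\label{eq:keyW}
\end{align}
\end{lemma}

\begin{proof}
Write $S=S(l)$ and $\varepsilon=3^{-d}/(100d)$. We call the assumption on siblings the \emph{gap condition}. For a box $B$ of positive probability, put $M[B]=\{\E(M^r\mid B)\}^{1/r}$. For $R=B_l(z)$ and $T\subseteq S$, put $R[T]=B_{l-e_T}(z)$.

For a parent $Q=\prod_jI_j$, let $\omega_j$ be the oscillation of $\psi_j$ on $I_j$, and put $\omega(Q)=\prod_{j\in S}\omega_j$. Since the $\psi_j$ are monotone with values in $[0,1]$,
\begin{equation}\label{eq:omega}
\sum_Q\omega(Q)\le1 .
\end{equation}
For $j\in S$, let $I_j^0,I_j^1$ be the two parts of $I_j$. Put $\pi_j(t)=\mu_j(I_j^t)/\mu_j(I_j)$, which is positive because $P_j(I_j^t)>0$. We call $\{z:z_j\in I_j\}$ the $j$th \emph{slab} of $Q$.

\smallskip
\emph{Step 1: averaging the smoothness condition.}
Let $A\subseteq S$, and let $B$ be a box with $\mu(B)>0$ whose $j$th side is $I_j$ for all $j\in A$. Splitting these sides gives boxes $B_\tau$, $\tau\in\{0,1\}^A$. Put $g_B(\tau)=P(B_\tau)/\mu(B_\tau)$.

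For nonempty $T\subseteq A$, draw $x$ from $\mu(\cdot\mid B_\tau)$ and, independently, $y$ from $\mu(\cdot\mid B_{\tau^T})$. As $\mu$ is a product measure, $x^U$ has law $\mu(\cdot\mid B_{\tau^U})$ for every $U\subseteq T$. Averaging Equation \ref{eq:class} gives
\begin{equation}\label{eq:avg}
|\Delta_Tg_B(\tau)|\le\Bigl(\prod_{j\in T}\omega_j^\alpha\Bigr)\sum_{U\subseteq T}\frac1{\mu(B_{\tau^U})}\int_{B_{\tau^U}}M^{\alpha|T|}\,dP .
\end{equation}

Apply this with $B$ equal to the $j$th slab and $A=T=\{j\}$. Each part of the slab carries at least a third of its probability, so
\[
|g_B(0)-g_B(1)|\le3(M[B]\omega_j)^\alpha\{g_B(0)+g_B(1)\}.
\]
The probabilities of the two parts have ratio at most $1.05$. Hence, for the $j$th slab $B$,
\begin{equation}\label{eq:bal}
(M[B]\omega_j)^\alpha\le\varepsilon\quad\Longrightarrow\quad1/1.1\le\pi_j(0)/\pi_j(1)\le1.1 .
\end{equation}

\smallskip
\emph{Step 2: cancellation in the smooth directions.}
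Let $R$ be a child of $Q$ with $P(R)>0$. Let $M_R$ be the maximum of $M[B]$ over the boxes $R[T]$, $T\subseteq S$, and the slabs of $Q$. By the tower property,
\begin{equation}\label{eq:mom}
\sum_RP(R)M_R^r\le(2^d+d)K,
\end{equation}
where the sum is over all boxes of level $l$ with positive probability. Define
\[
t_j=\varepsilon^{-1}\min\{1,M_R\omega_j\}^\alpha,\qquad A(R)=\{j\in S:t_j\le1\},\qquad F(R)=R[A(R)],\qquad\Pi(R)=\prod_{j\in S}t_j^2 .
\]

Suppose that $A=A(R)$ is nonempty. Equation \ref{eq:bal} applies to each $j\in A$. For $V\subseteq S\setminus A$, take $B=R[A\cup V]$ and put $h^V=g_B\,\mu(B)/P(B)$. This function has mean one under $\pi=\bigotimes_{j\in A}\pi_j$. We have $\mu(B_\tau)\ge3^{-d}\mu(B)$, and Equation \ref{eq:wlog} gives $\E(M^{\alpha|T|}\mid B)\le M_R^{\alpha|T|}$. Equation \ref{eq:avg} therefore yields
\[
|\Delta_Th^V|\le3^d\prod_{j\in T}(\varepsilon t_j)\le\prod_{j\in T}\frac{t_j}{100d},\qquad\emptyset\ne T\subseteq A .
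\]
Thus Lemma \ref{lem:cube} applies with $g=h^\emptyset$ and $h=h^V$.

The child in $F(R)$ indexed by $\tau$ has conditional probability $\pi(\tau)h^\emptyset(\tau)$ given $F(R)$. Hence $P\{F(R)\}\le3^dP(R)$. Moreover, two children in $F(R)$ that differ in one coordinate have positive probabilities with ratio at most $1.1\cdot1.02/0.98<1.9$. By the gap condition,
\begin{equation}\label{eq:closed}
R\subseteq E\quad\Longrightarrow\quad F(R)\subseteq E .
\end{equation}

Since $|S|\ge2$ and $\mu$ is a product measure, $\sum_{T\subseteq S}(-1)^{|T|}\ln\mu\{B_{l-e_T}(z)\}=0$. We may therefore divide each probability in the definition of $D_l$ by the $\mu$-measure of the same box. If $z$ lies in the child of $F(R)$ indexed by $\tau$ and $T\subseteq A$, the resulting ratio for $B_{l-e_{T\cup V}}(z)$ is $\mathsf E_Tg_{R[A\cup V]}(\tau)$. Normalizing constants cancel in the alternating sum over $T$, so
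\[
D_l(z)=\sum_{V\subseteq S\setminus A}(-1)^{|V|}\Lambda(h^V)(\tau).
\]
As $t_j>1$ for $j\in S\setminus A$, Lemma \ref{lem:cube} gives
\begin{equation}\label{eq:face}
|\E\{D_l\mid F(R)\}|\le2^d\Pi(R),\qquad D_l^2\le4^d\Pi(R)\ \text{ on }F(R).
\end{equation}
If instead $A(R)$ is empty, then $F(R)=R$ and $\Pi(R)\ge1$.

\smallskip
\emph{Step 3: proof of Equation \ref{eq:keyD}.}
For the children of one parent, the sets $A(R)$ are totally ordered by inclusion, because each has the form $\{j\in S:\omega_j\le u\}$. Any two of the boxes $F(R)$ are therefore nested or disjoint. By Equation \ref{eq:closed}, the maximal boxes among $\{F(R):R\subseteq E,\ P(R)>0\}$ partition $E$ up to a null set.

Choose one generating $R$ for each maximal box, and let $E_0$ be the union of the maximal boxes with $A(R)=\emptyset$. Step 2 shows that
\begin{equation}\label{eq:Sigma}
|\E(D_l\one_{E\setminus E_0})|+\E(D_l^2\one_{E\setminus E_0})+P(E_0)\le C\sum_{R\subseteq E}P(R)\Pi(R).
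\end{equation}
Since $\theta\le2\alpha$ and $M_R\ge1$, we have $\Pi(R)\le CM_R^{d\theta}\,\omega(R[S])^\theta$. Also $d\theta/(1-\theta)\le r$. H\"older's inequality and Equations \ref{eq:omega} and \ref{eq:mom} bound the right side of Equation \ref{eq:Sigma} by
\[
C\Bigl\{\sum_{R\subseteq E}P(R)\,\omega(R[S])\Bigr\}^{\theta}\Bigl\{\sum_RP(R)M_R^{d\theta/(1-\theta)}\Bigr\}^{1-\theta}\le C\eta^\theta .
\]

To handle $E_0$, put $\Xi(z)=P\{B_{l-e_S}(z)\}/P\{B_l(z)\}\ge1$. Then $\E\Xi\le2^d$ and $|D_l|\le2^d\ln\Xi$. In particular $\|D_l\|_6\le C$. Where $\Xi\le\eta^{-2}$, we have $|D_l|+D_l^2\le C\ln^2(e/\eta)$. Elsewhere $|D_l|+D_l^2\le C\Xi^{1/2}\le C\eta\Xi$. Hence
\[
\E\{(|D_l|+D_l^2)\one_{E_0}\}\le CP(E_0)\ln^2(e/\eta)+C\eta,
\]
and Equation \ref{eq:keyD} follows.

\smallskip
\emph{Step 4: proof of Equation \ref{eq:keyW}.}
Fix a parent $Q$ with $P(Q)>0$. Let $M_Q$ be the maximum of $M[B]$ over $Q$ and its slabs. Choose $j\in S$ minimizing $\omega_j$, and put
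\[
\delta=(M_Q\omega_j)^\alpha\le M_Q^\alpha\,\omega(Q)^{\alpha/d}.
\]
We claim that $\E(|W_l|\mid Q)\le C\delta$. Since $|W_l|\le2^d$, we may assume $\delta\le\varepsilon$, so that Equation \ref{eq:bal} applies.

Index the children by $(\rho,t)\in\{0,1\}^{S\setminus\{j\}}\times\{0,1\}$. Let $a(\rho,t)$ be their conditional probabilities given $Q$. Let $b(\rho,t)=a(\rho,t)$ for children in $E$, and $b(\rho,t)=0$ otherwise. An omitted index is summed over. Applying Equation \ref{eq:avg} with $T=\{j\}$ to each pair $\{(\rho,0),(\rho,1)\}$, and adding, gives
\begin{equation}\label{eq:tv1}
\sum_{\rho,t}|a(\rho,t)-\pi_j(t)a(\rho)|\le2\omega_j^\alpha\,\E(M^\alpha\mid Q)\le2\delta .
\end{equation}
Suppose that exactly one member of a pair lies in $E$. The other member carries at least the share $1.9/2.9$ of the pair's probability, whereas $\pi_j\le1.1/2.1$. Thus $a(\rho)\le8|a(\rho,t)-\pi_j(t)a(\rho)|$ for both values of $t$. For all other pairs, $b(\rho,\cdot)$ equals either $a(\rho,\cdot)$ or zero. It follows that
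\begin{equation}\label{eq:tv2}
\sum_{\rho,t}|b(\rho,t)-\pi_j(t)b(\rho)|\le16\delta .
\end{equation}

Fix $T\subseteq S\setminus\{j\}$, sum over the coordinates of $\rho$ in $T$, and call the remaining index $\rho'$. Equations \ref{eq:tv1} and \ref{eq:tv2} remain true for $\rho'$, and $b(\rho')\le a(\rho')$. The triangle inequality gives
\[
\E\Bigl[\bigl|P\{E\mid B_{l-e_T}(Z)\}-P\{E\mid B_{l-e_{T\cup\{j\}}}(Z)\}\bigr|\ \Big|\ Q\Bigr]
=\sum_{\rho',t}\Bigl|b(\rho',t)-\frac{b(\rho')}{a(\rho')}a(\rho',t)\Bigr|\le18\delta,
\]
where terms with $a(\rho')=0$ are omitted. Summing over $T$ proves the claim.

We also have $\E(|W_l|\mid Q)\le2^dP(E\mid Q)\le4^d\eta/P(Q)$. Put $\lambda=\alpha/(\alpha+d)$, so that $(1-\lambda)\alpha/d=\lambda$. A weighted geometric mean of the two bounds, followed by H\"older's inequality, gives
\[
\E|W_l|\le C\sum_Q\{\eta\,\omega(Q)\}^\lambda\{P(Q)M_Q^\alpha\}^{1-\lambda}\le C\eta^\lambda .
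\]
The last step uses Equations \ref{eq:omega} and \ref{eq:mom}, and $M_Q\le M_R$ for each child $R$ of positive probability. Since $W_l^2\le2^d|W_l|$, the proof is complete.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:ci}: comparison with the oracle}\label{sec:pf1}

\emph{The series for $\iota$.}
Take any balanced dyadic system. Lemma \ref{lem:key} with $E=\R^d$ and $\eta=2^{1-|l|}$ shows that $\|D_l\|_2$ decays geometrically in $|l|$ for $l\in\cC$. Since $\|D_l\|_3\le\|D_l\|_2^{1/2}\|D_l\|_6^{1/2}$, we obtain $\sum_{l\in\cC}\|D_l\|_3\le C$.

The ratio in Equation \ref{eq:tele} is the conditional expectation of $e^\iota$ under $P_X\otimes P_Y$, given the partition of level $(i,\dots,i)$. The probabilities of the intervals tend to zero, so these partitions generate the Borel sets up to $P_X\otimes P_Y$-null sets. By martingale convergence, the ratio tends to $e^\iota$ almost surely. Therefore
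\[
\iota=\sum_{l\in\cC}D_l\ \text{ in }L^3(P),\qquad\|\iota\|_3\le C .
\]

\smallskip
\emph{Bias.}
Until the last step of the proof of Theorem \ref{thm:upper}, condition on a pilot in $\Omega$. Let $E_l$ be the union of the discarded boxes of level $l$. By Lemma \ref{lem:pilot}, Lemma \ref{lem:key} applies to $E_l$ with $\eta=\eta_l$. Put
\[
\iota^\circ=\sum_{l\in\cC,\ |l|\le L}\one_{G_l}D_l,\qquad\text{so that}\qquad\iota-\iota^\circ=\sum_{l\in\cC}\one_{E_l}D_l .
\]
There are at most $d(i+1)^{d-1}$ levels with $|l|=i$. Summing Equation \ref{eq:keyD} gives
\begin{equation}\label{eq:trunc}
|\E(\iota-\iota^\circ)|\le C\kappa^\theta\ln^{d+2}n,\qquad\|\iota-\iota^\circ\|_2\le C\kappa^{\theta/2}\ln^{d+1}n .
\end{equation}

Given $Z_i\in G_l$, the count $N_{i,l-e_T}$ is binomial with success probability at least $c\kappa$. Also $N\kappa\ge k$, and the constant $H(N-1)$ cancels in the alternating sum over $T$. Lemma \ref{lem:bin} therefore yields
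\begin{equation}\label{eq:score}
|\E\hat\iota_i-\E\iota^\circ|\le Ce^{-ck}\ln^dn,\qquad\|\hat\iota_i-\iota^\circ(Z_i)\|_2\le Ck^{-1/2}\ln^dn .
\end{equation}
Since $\theta<1$ and $k$ grows faster than every power of $\ln n$, we conclude that
\begin{equation}\label{eq:bias}
|\E\MIb-MI(P)|\le Cn^{-\theta}k .
\end{equation}

\smallskip
\emph{Linearization.}
Fix $l\in\cC$ with $|l|\le L$, and fix $T\subseteq S(l)$. Define
\begin{align*}
V_{l,T}&=\sum_{i=1}^N\one_{G_l}(Z_i)\{H(N_{i,l-e_T})-H(N-1)\},\\
\varphi_{l,T}(z)&=\one_{G_l}(z)\ln P\{B_{l-e_T}(z)\}+P\{G_l\mid B_{l-e_T}(z)\}.
\end{align*}
Let $V_{l,T}^{(i)}$ be computed without $Z_i$, retaining the constant $H(N-1)$. Write $B=B_{l-e_T}(Z_i)$ and $W=N_{i,l-e_T}$, and let $W_0$ count those among these $W$ points that lie in $G_l$. Inserting $Z_i$ raises the count attached to each of the $W$ points from $W-1$ to $W$. Hence
\[
V_{l,T}-V_{l,T}^{(i)}=\one_{G_l}(Z_i)\{H(W)-H(N-1)\}+W_0/W .
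\]
If $B$ does not meet $G_l$, both this increment and $\varphi_{l,T}(Z_i)$ vanish. Otherwise $P(B)\ge c\kappa$, and by Lemma \ref{lem:bin} their difference has mean square at most $C/k$ given $Z_i$. The Efron--Stein inequality gives
\[
\operatorname{Var}\Bigl\{V_{l,T}-\sum_{i=1}^N\varphi_{l,T}(Z_i)\Bigr\}\le CN/k .
\]

Now $N\MIb=\sum_{l,T}(-1)^{|T|}V_{l,T}$. The corresponding sum of the linear terms is
\[
\varphi=\sum_{l,T}(-1)^{|T|}\varphi_{l,T}=\iota^\circ-\sum_{l\in\cC,\ |l|\le L}W_l,
\]
where $W_l$ is defined in Lemma \ref{lem:key} with $E=E_l$. Equations \ref{eq:keyW} and \ref{eq:trunc} give $\|\varphi-\iota\|_2\le Cn^{-c}$. By the triangle inequality for standard deviations,
\begin{equation}\label{eq:sd}
\operatorname{Var}^{1/2}\Bigl\{\MIb-\frac1N\sum_{i=1}^N\iota(Z_i)\Bigr\}\le CN^{-1/2}\bigl(k^{-1/2}\ln^dn+n^{-c}\bigr)\le C(n\ln n)^{-1/2}.
\end{equation}

\smallskip
\emph{Removing the conditioning.}
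We always have $|\hat\iota_i|\le C\ln^{d+1}n$, and $Z_1,\dots,Z_N$ are independent of the pilot. Thus $\Omega^c$ contributes $O(n^{-2})$ to the mean square of the difference in Equation \ref{eq:sd}. Finally,
\[
\E\Bigl\{\frac1N\sum_{i=1}^N\iota(Z_i)-MI_{oracle}\Bigr\}^2=\sigma^2(P)\Bigl(\frac1N-\frac1n\Bigr)\le\frac C{n\ln n}.
\]
Together with Equations \ref{eq:bias} and \ref{eq:sd}, this proves Theorem \ref{thm:upper}. \qed

\smallskip
\emph{Proof of Theorem \ref{thm:ci}.}
Here $\theta>1/2$, so $\sqrt n\,\|\MIb-MI_{oracle}\|_2\to0$ uniformly over the class. This gives the first assertion.

Equations \ref{eq:trunc} and \ref{eq:score}, with the same treatment of $\Omega^c$, show that $\|\hat\iota_i-\iota(Z_i)\|_2\to0$ uniformly. The difference between $\hat\sigma$ and the empirical standard deviation of $\iota(Z_1),\dots,\iota(Z_N)$ is at most $[N^{-1}\sum_i\{\hat\iota_i-\iota(Z_i)\}^2]^{1/2}$. That empirical standard deviation is uniformly consistent for $\sigma(P)$, because $\|\iota\|_3\le C$. This gives the second assertion. The third follows from the first two steps and the Berry--Esseen theorem for $MI_{oracle}$. \qed

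\subsection{Proof of Theorem \ref{thm:lower}: the minimax lower bound}\label{sec:pf2}

The upper bound on $\mathcal R_n$ follows from Theorem \ref{thm:upper}. For the lower bound, put
\[
\chi(t)=\tfrac12\{(1+t)\ln(1+t)+(1-t)\ln(1-t)\}=t^2/2+O(t^4),\qquad s(u)=\operatorname{sgn}(u-1/2).
\]
In the three constructions below, $\mu$ is uniform on $[0,1]^d$, and each of $X$ and $Y$ is uniform. Hence $MI=\int f\ln f\,d\mu$.

\smallskip
\emph{The parametric term.}
For $|t|\le1/2$, the density $1+ts(u_1)s(u_d)$ satisfies Equation \ref{eq:class} with $M=1$ and $\psi_j(u)=\one\{u>1/2\}$. Its mutual information is $\chi(t)$. The $n$-sample laws for $t=1/4$ and $t=1/4+n^{-1/2}$ have bounded Kullback--Leibler divergence, and $\chi'(1/4)>0$. Le Cam's two-point bound gives $\mathcal R_n\ge cn^{-1/2}$.

\smallskip
\emph{Two general facts.}
First, suppose that a function $\Psi$ on some set is not a linear combination of finitely many given functions $\phi_0=1,\phi_1,\dots,\phi_a$. Then there are finitely supported probability measures $\nu_0,\nu_1$ that give the same mean to every $\phi_i$, and give means $\Psi_0<\Psi_1$ to $\Psi$. Indeed, the span of the vectors $(\phi_0(g),\dots,\phi_a(g),\Psi(g))$ contains $(0,\dots,0,1)$, since otherwise a separating linear functional would express $\Psi$ through the $\phi_i$. Write this vector as a finite linear combination, and normalize the negative and positive parts of the coefficients.

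Second, suppose that under two priors, indexed by $h=0,1$, we have $MI/\zeta_n\to\Psi_h$ in probability. To an estimator $\widetilde{MI}$ attach the test
\[
\mathcal T=\one\{\widetilde{MI}>\zeta_n(\Psi_0+\Psi_1)/2\}.
\]
If the maximal risk of the estimator were $o(\zeta_n)$ along a subsequence, then $\E_1\mathcal T-\E_0\mathcal T\to1$ along it, where $\E_h$ refers to the mixture law of the data. To prove $\mathcal R_n\ge c\zeta_n$, it is therefore enough to arrange, for any given tests, that $\E_1\mathcal T-\E_0\mathcal T\to0$.

Fix $\epsilon>0$ and an integer $k_0>1/\epsilon$. Given disjoint cells, each of probability at most $n^{-1-\epsilon}$, the probability that some cell receives more than $k_0$ observations is at most
\begin{equation}\label{eq:occ}
n\,(n\cdot n^{-1-\epsilon})^{k_0}\to0 .
\end{equation}

\smallskip
\emph{The term $r/(r+d)$.}
The function $\chi$ is not a polynomial. We may therefore choose $\nu_0,\nu_1$ on $[-1/2,1/2]$ with equal moments up to order $k_0$ and different means of $\chi$.

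Let $b=\lceil n^{(1+\epsilon)/(r+d)}\rceil$ and $\zeta_n=(2b)^{-r}$. Divide the cube $[0,v]^d$ of volume $\zeta_n$ into $b^d$ congruent cells. On each cell put $f=1+\xi s_1s_d$, where $s_j=\pm1$ indicates the half of the cell in coordinate $j$. The coefficients $\xi$ of the cells are drawn independently from $\nu_h$. Outside the cube put $f=1$. Then $MI/\zeta_n$ is the average of $\chi(\xi)$ over the cells, and tends to $\Psi_h$.

Let $\psi_j$ jump by $1/(2b)$ at each point $iv/(2b)$, $1\le i\le2b$, and be constant elsewhere. Let $M=2b$ on the cube and $M=1$ outside it, so that $\E M^r\le2$. If $\psi_j(x_j)=\psi_j(y_j)$ for some $j\in T$, then $\Delta_Tf(x,y)=0$. Otherwise each vertex $x^U$ in the cube contributes $f(x^U)\ge1/2$ to the right side of Equation \ref{eq:class}, and at most $1/2$ to $|\Delta_Tf|=|\Delta_T(f-1)|$. The other vertices contribute nothing to the latter. So all these laws belong to the class.

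The cell labels of the observations have a law that does not depend on the $\xi$'s. Given the labels, the likelihood factorizes over cells. The factor of a cell with $t$ observations is a polynomial of degree at most $t$ in its coefficient $\xi$. The two mixtures thus coincide unless some cell has more than $k_0$ observations. By Equation \ref{eq:occ}, their total variation distance tends to zero. Hence
\[
\mathcal R_n\ge cn^{-(1+\epsilon)r/(r+d)} .
\]

\smallskip
\emph{The term $2\alpha$: two priors that ranks cannot distinguish.}
Consider the functions $g_t(v)=\sin(2\pi tv)$ on $[0,1]$, for $t=0,1,2,\dots$. Put $\Psi(g)=\int g^2/2$ and
\[
\phi_{i,U}(g)=i!\int_{0<v_1<\dots<v_i<1}\prod_{j\in U}g(v_j)\,dv,\qquad1\le i\le k_0,\quad U\subseteq[i].
\]
By the Riemann--Lebesgue lemma, $\phi_{i,U}(g_t)\to\phi_{i,U}(g_0)$ as $t\to\infty$. In contrast, $\Psi(g_t)=1/4$ for $t\ge1$ and $\Psi(g_0)=0$. So $\Psi$ is not in the span of the $\phi_{i,U}$, and we obtain measures $\nu_0,\nu_1$ as above.

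Divide $[0,1]$ into $b=\lceil n^{1+\epsilon}\rceil$ equal blocks. On each block let $w$ be a horizontally rescaled copy of a function drawn from $\nu_h$, independently across blocks. The supports of the $\nu_h$ are finite, so $w$ is $Cb$-Lipschitz. As $|w|\le1$, there is a $C_0\ge1$ with $|w(u)-w(u')|\le C_0b^\alpha|u-u'|^\alpha$. Put
\[
f(u)=1+aw(u_1)s(u_d),\qquad a=b^{-\alpha}/(2C_0).
\]
Equation \ref{eq:class} holds with $M=1$, $\psi_1(u)=u$ on $[0,1]$, and $\psi_d(u)=\one\{u>1/2\}$. Indeed $f\ge1/2$, only sets $T\subseteq\{1,d\}$ give nonzero differences, and $a|w(u)-w(u')|\le|u-u'|^\alpha/2$. With $\zeta_n=a^2$, we have $MI/\zeta_n=a^{-2}\int\chi(aw)\to\Psi_h$ in probability.

Let $\mathcal O$ consist of the ranks of the first coordinates of the observations and the signs $s(\cdot)$ of their last coordinates. The first coordinates are independent uniform variables, whatever $w$ is. Condition on their ranks and block labels. Under the mixture, the signs in different blocks are then independent. In a block with $i\le k_0$ observations, listed in increasing order of the first coordinate, the sign pattern $(s_1,\dots,s_i)$ has probability
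\[
2^{-i}\sum_{U\subseteq[i]}a^{|U|}\Bigl(\prod_{j\in U}s_j\Bigr)\int\phi_{i,U}\,d\nu_h .
\]
This does not depend on $h$. By Equation \ref{eq:occ}, the total variation distance between the two mixture laws of $\mathcal O$ tends to zero.

\smallskip
\emph{The term $2\alpha$: reduction of an arbitrary test to ranks.}
Fix $n$ and a test $\mathcal T$. For distinct positive integers $x_1,\dots,x_n$ and signs $s_1,\dots,s_n$, let $\bar{\mathcal T}(x,s)$ be the mean of $\mathcal T$ when the observations are independent and the $i$th is uniform on
\[
[x_i,x_i+1)\times[0,1]^{d-2}\times\{u\in[0,1]:s(u)=s_i\}.
\]
Color each $n$-element set of positive integers by the list of values of $\bar{\mathcal T}$ over all its orderings and all signs, rounded down to multiples of $1/n$. There are finitely many colors. By Ramsey's theorem \cite{Ramsey}, there is an infinite set $\{y_1<y_2<\cdots\}$ all of whose $n$-element subsets have the same color. On tuples from this set, $\bar{\mathcal T}(x,s)$ is within $1/n$ of a $[0,1]$-valued function $\mathcal T^*$ of the ranks of $x$ and the signs.

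Let $J=n^3b$. Transform the first coordinate by the strictly increasing map that sends $[(j-1)/J,j/J)$ affinely onto $[y_j,y_j+1)$, for $1\le j\le J$. This map does not depend on $w$ or $h$. It preserves $MI$, $\mathcal O$ and membership of the class.

Replacing $w$ by its value at the left endpoint on each of the $J$ intervals changes the sample law by $O(nb/J)$ in total variation. After this replacement, given the interval labels and the signs, the transformed observations are independent and uniform as in the definition of $\bar{\mathcal T}$. The labels are distinct except with probability at most $n^2/J$. Undoing the replacement, we find that for every $w$ the transformed data satisfy
\[
|\E\mathcal T-\E\mathcal T^*(\mathcal O)|=O(1/n).
\]
Since the two mixture laws of $\mathcal O$ merge, $\E_1\mathcal T-\E_0\mathcal T\to0$ for the transformed priors. Hence $\mathcal R_n\ge cn^{-2\alpha(1+\epsilon)}$. As $\epsilon$ was arbitrary, the three bounds prove the theorem. \qed

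\subsection{Proof of Proposition \ref{prop:ex}: examples}

\emph{A local criterion.}
Suppose that $\mu$ is carried by a box. Equation \ref{eq:class} holds provided that, for all $x,y$ in this box with $f(x)>0$ and all nonempty $T$,
\begin{equation}\label{eq:local}
|\Delta_Tf(x,y)|\le f(x)\prod_{j\in T}\rho_j^\alpha\quad\text{whenever}\quad\rho_j:=M(x)|\psi_j(x_j)-\psi_j(y_j)|<1\ \text{ for all }j\in T .
\end{equation}
To see this, fix $x,y,T$. For each vertex $v=x^U$ with $f(v)>0$, let
\[
A(v)=\{j\in T:M(v)|\psi_j(x_j)-\psi_j(y_j)|<1\},
\]
and let $A(v)=\emptyset$ if $f(v)=0$. These sets are totally ordered by inclusion. The faces through the vertices $v$ in the directions $A(v)$ are therefore nested or disjoint, and the maximal ones partition the vertices. Thus $\Delta_Tf$ is a signed sum of mixed differences over the maximal faces. By Equation \ref{eq:local}, each of these is bounded by the term of its generating vertex in Equation \ref{eq:class}.

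\smallskip
\emph{Part (a).}
By invariance we may work in the transformed coordinates. Let $\mu_j$ be the Cauchy law conditioned on the $j$th side of $\mathcal Z$. Then $f$ is proportional to $f_0(z)\prod_j(1+z_j^2)$. It satisfies the same local H\"older bound as $f_0$, with a larger constant $K_1$.

Let each $\psi_j$ be the distribution function with density proportional to $(1+|t|)^{-r_0/r}$, and put $M(z)=C_1\Gamma(z)(1+|z|)^{r_0/r}$. Then $\E M^r\le C_1^rK_0$. We have
\[
|\psi_j(x_j)-\psi_j(y_j)|\ge c(1+|x_j|)^{-r_0/r}\min\{1,|x_j-y_j|\}.
\]
Given any $C_2\ge1$, we can thus choose $C_1$ so large that $\rho_j\ge C_2\min\{1,h_j\}$, where $h_j=\Gamma(x)|x_j-y_j|$. In particular, $\rho_j<1$ implies $h_j\le\rho_j/C_2<1$.

Suppose that this holds for all $j\in T$. List these $h_j$ in increasing order as $h_{(1)}\le\dots\le h_{(t)}$, where $t=|T|$, and put $a=\lceil s\rceil-1$. If $t\le a$, then $|\Delta_Tf|\le K_1f(x)\prod_{j\in T}h_j$. If $t>a$, write the differences in the $a$ shortest directions as integrals of a derivative, use its H\"older bound in the next direction, and use the triangle inequality in the others. This gives
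\[
|\Delta_Tf|\le2^dK_1f(x)\,h_{(1)}\cdots h_{(a)}h_{(a+1)}^{s-a}\le2^dK_1f(x)\prod_{j\in T}h_j^{s/t}.
\]
The second inequality holds because the exponents add up to $s$, and the largest exponents are attached to the smallest factors. In both cases $|\Delta_Tf|\le2^dK_1f(x)\prod_{j\in T}h_j^{s/d}$. Equation \ref{eq:local} follows with $\alpha=s/d$ once $C_2^{s/d}\ge2^dK_1$.

\smallskip
\emph{Part (b).}
By part (a) with $s=d$, it suffices to find a scale with the following two properties. The partial derivatives of $\ln f_0$ of orders $1,\dots,d$ are bounded by $\Gamma(z)$ on $z+[-1,1]^d$, and both $\Gamma(Z)$ and $|Z|$ have all moments.

For a Gaussian copula use the probit scale and $\Gamma=C(1+|z|)$.

For a Student copula, write the Student variables as $x_j=\sinh z_j$. Then $f_0$ is proportional to a power of $1+x^\top\Sigma x$, with $\Sigma$ positive definite, times $\prod_j\cosh z_j$. Every $z$-derivative of $1+x^\top\Sigma x$ is bounded by a multiple of that function, so a constant $\Gamma$ suffices.

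For the Clayton and Gumbel copulas with parameter $\vartheta$, take $z_j=\ln(u_j^{-\vartheta}-1)$ and $z_j=\vartheta\ln(-\ln u_j)$, respectively. With $t=\sum_je^{z_j}$, the densities are proportional to
\[
e^{\sum_jz_j}(1+t)^{-d-1/\vartheta}\qquad\text{and}\qquad e^{\sum_jz_j}\,t^{-d}\exp(-t^{1/\vartheta})\,Q_d(t^{1/\vartheta}).
\]
Here $Q_0=1$ and $Q_{i+1}(x)=(i+x/\vartheta)Q_i(x)-xQ_i'(x)/\vartheta$. Since the Gumbel parameter is at least one, $Q_i$ is a polynomial of degree $i$ with nonnegative coefficients. The logarithm of a finite positive combination of exponentials of linear forms has bounded derivatives of every positive order. We may therefore take $\Gamma=C$ for Clayton and $\Gamma=C(1+t^{1/\vartheta})$ for Gumbel, where $t^{1/\vartheta}\le\sum_j(-\ln u_j)$.

In all four cases, the transformed coordinates and $\Gamma$ have tails that decay at least exponentially.

\smallskip
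\emph{Part (c).}
Each factor $g$ satisfies $|g(x)-g(y)|\le Cg(x)|x-y|^\alpha$ for a common $C\ge1$. Multiplying over coordinates and integrating over the mixing law gives $|\Delta_Tf(x,y)|\le f(x)\prod_{j\in T}C|x_j-y_j|^\alpha$. This is Equation \ref{eq:local} with $\mu$ uniform, $\psi_j(u)=u$ on $[0,1]$, and $M=C^{1/\alpha}$. \qed

\end{document}
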